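# A Short Convergence Proof for the Support Reduction Algorithm

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of the theorem of Groeneboom, Jongbloed and Wellner that the criterion values produced by the support reduction algorithm decrease to the minimum. As in that theorem, the criterion is convex, has a minimizer and satisfies differentiability and curvature conditions, and each new support point gives at least half the steepest rate of descent. The proof rests on one lemma, which uses only convexity: an iteration does at least as well as a vertex direction step, however many support points it deletes.

*Key words:* active set, convexity, minimum norm point, mixture model, vertex direction method

## 1. Introduction

Many non-parametric estimators in mixture models minimize a convex function $\psi$ over a cone of positive measures. Such an estimator often has few support points, which makes it attractive to build it up one point at a time.

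Vertex direction methods do this by selecting a point $\theta_k$ and moving the current measure $\mu^{(k)}$ towards the Dirac measure $\delta_{\theta_k}$. The algorithm of Simar (1976), analysed in Böhning (1982), goes further and solves the constrained problem on the enlarged support. The *support reduction* (SR) algorithm of Groeneboom *et al.* (2008) replaces that subproblem by a loop of unconstrained minimizations and deletions. For quadratic criteria, such loops go back to Lawson & Hanson (1974) and Wolfe (1976).

In this paper we reprove the convergence theorem for the SR algorithm, theorem 1 of Groeneboom *et al.* (2008). The original argument first shows, by a computation with directional derivatives, that the first move of the loop has positive length and lowers $\psi$. It then follows Böhning (1982), and its last display uses, without proof, an inequality of the form

$$\psi(\mu^{(k+1)})\le\psi\big((1-\epsilon)\mu^{(k)}+\epsilon\delta_{\theta_k}\big). \tag{1}$$

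For Simar's algorithm, (1) holds by definition. For the SR algorithm it needs a proof, because the loop need not solve the constrained subproblem.

The closest work on Wolfe's algorithm avoids this issue by distinguishing two kinds of iteration. Chakrabarty *et al.* (2014), for the squared norm, and Lacoste-Julien & Jaggi (2015), for smooth convex functions on a polytope, bound the progress of iterations with no deletion step and of those with one. They then count support points to show that such iterations occur often enough. In the least squares framework of Fujishige *et al.* (2022), which treats the Lawson–Hanson algorithm as an instance, a first-order update precedes the loop, so the comparison with that update holds by construction.

We show instead that the loop never leaves a certain convex set. This gives (1) for $0<\epsilon<1$ at every iteration, together with the positive length of the first move and strict descent. It thus replaces the preliminary derivative computation, the case distinction and the count. What remains is the classical vertex direction estimate, which we take from Böhning (1982) and Groeneboom *et al.* (2008) and write out in full.

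Section 2 states the algorithm, the lemma and the theorem. Section 3 gives three examples, which the proof does not use, and section 4 a brief discussion. The whole proof is in the Appendix.

## 2. The algorithm and its convergence

Let $\mathcal M$ be the space of finitely supported signed measures on a set $\Theta$, and $\mathcal M_+$ the cone of its non-negative elements. For $S\subset\Theta$, write $\mathcal M(S)$ for the subspace of measures with support in $S$. Let $\psi:\mathcal M\to\mathbb R\cup\{\infty\}$ be convex. The problem is to minimize $\psi$ over $\mathcal M_+$.

If $\psi(\mu)<\infty$ and $v\in\mathcal M$, the derivative

$$[D_v(\psi)](\mu)=\lim_{\epsilon\downarrow0}\epsilon^{-1}\big(\psi(\mu+\epsilon v)-\psi(\mu)\big)$$

exists in $[-\infty,\infty]$ by convexity. We abbreviate $D_{\delta_\theta}$ to $D_\theta$.

*Assumption A1*

If $\mu,\nu\in\mathcal M_+$ and $\psi$ is finite at both, then $[D_\nu(\psi)](\mu)=\int[D_\theta(\psi)](\mu)\,\mathrm d\nu(\theta)$.

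*Assumption A2*

If $\mu\in\mathcal M_+$, $\psi(\mu)<\infty$ and $\theta\in\operatorname{supp}(\mu)$, then $t\mapsto\psi(\mu+t\delta_\theta)$ is finite near $0$ and differentiable at $0$.

*Assumption A3*

Given $\mu^{(0)}\in\mathcal M_+$ with $\psi(\mu^{(0)})<\infty$ and given $c>0$, there is an $\bar\epsilon\in(0,1]$ such that

$$[D_{\delta_\theta-\mu}(\psi)](\mu)\le-c\quad\Longrightarrow\quad\psi\big((1-\epsilon)\mu+\epsilon\delta_\theta\big)\le\psi(\mu)-\tfrac12\epsilon c$$

whenever $0<\epsilon\le\bar\epsilon$, $\theta\in\Theta$, $\mu\in\mathcal M_+$ and $\psi(\mu)<\psi(\mu^{(0)})$.

*Remark 1.* These conditions are implied by those of the same name in Groeneboom *et al.* (2008). Their A1 contains a further identity, which we do not need. Their A3, read literally, asks for one $\bar\epsilon$ for all $c$, whereas here $\bar\epsilon$ may depend on $c$.

**The reduction loop**

The input is a finite set $S$ and a measure $\bar\mu\in\mathcal M_+\cap\mathcal M(S)$.

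(a) Take a minimizer $\tilde\mu$ of $\psi$ over $\mathcal M(S)$. If $\tilde\mu\in\mathcal M_+$, return $\tilde\mu$.

(b) Otherwise, replace $\bar\mu$ by the last point of $\mathcal M_+$ on the segment from $\bar\mu$ to $\tilde\mu$. Delete from $S$ one or more points at which the new $\bar\mu$ vanishes, and go to (a).

There is always a point to delete in (b), so the loop ends. Ties may be handled in any way.

**The support reduction algorithm**

*Step 1:* set $k=0$. Either take $\mu^{(0)}=t\delta_\theta$, for some $\theta$ and some $t>0$ minimizing $\psi(t\delta_\theta)$ over $t\ge0$, or obtain $\mu^{(0)}$ by running the loop from a measure in $\mathcal M_+$ and its support.

*Step 2:* stop if $[D_\theta(\psi)](\mu^{(k)})\ge0$ for all $\theta$. Otherwise select $\theta_k$ with $[D_{\theta_k}(\psi)](\mu^{(k)})<0$.

*Step 3:* run the loop from $\bar\mu=\mu^{(k)}$ and $S=\operatorname{supp}(\mu^{(k)})\cup\{\theta_k\}$, and call the output $\mu^{(k+1)}$. Increase $k$ by one and go to step 2.

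As in the original setting, the algorithm presupposes that the minimizers in (a) exist and that $\psi(\mu^{(0)})<\infty$. Every iterate has the property

$$\mu^{(k)}\text{ minimizes }\psi\text{ over }\mathcal M\big(\operatorname{supp}(\mu^{(k)})\big). \tag{2}$$

For an output of the loop this follows from (a). For the one-point start it holds because a local minimum of a convex function on $\mathbb R$ is global.

The following lemma contains everything else we need to know about the loop. It uses none of A1 to A3.

**Lemma 1**

*Let $\mu\in\mathcal M_+$ minimize the convex function $\psi$ over $\mathcal M(\operatorname{supp}(\mu))$. Suppose that $\nu=a\mu+b\delta_\theta$, with $a,b>0$, satisfies $\psi(\nu)<\psi(\mu)$. Then any output $\mu'$ of the loop started from $\mu$ and $\operatorname{supp}(\mu)\cup\{\theta\}$ satisfies $\psi(\mu')\le\psi(\nu)$.*

The idea is that $\mu$ can be brought down to the level $\psi(\nu)$ by rescaling it and changing its mass at $\theta$. The measures with this property form a convex set, and the loop stays inside it.

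**Theorem 1**

*Assume* A1 *to* A3*, and let $\hat\mu$ minimize $\psi$ over $\mathcal M_+$. Let the SR algorithm select its new support points so that*

$$[D_{\theta_k}(\psi)](\mu^{(k)})\le\tfrac12\inf_{\theta\in\Theta}[D_\theta(\psi)](\mu^{(k)}). \tag{3}$$

*Then either the algorithm stops at a minimizer of $\psi$ over $\mathcal M_+$, or $\psi(\mu^{(k)})\downarrow\psi(\hat\mu)$ as $k\to\infty$.*

## 3. Examples

*The loop need not solve the subproblem*

Take $\Theta=\{1,2,3\}$, identify measures with vectors, and let

$$\psi(x)=\tfrac12\big\{(x_1-x_2-x_3+2)^2+(x_2+2x_3-3)^2+(x_3-10)^2\big\}.$$

The measure $(1,3,0)$ satisfies (2), and step 2 selects the point $3$. The loop runs as in Table 1.

Table 1. *A run of the reduction loop with two deletions*

| Pass | $S$ | $\bar\mu$ | $\tilde\mu$ |
|---|---|---|---|
| 1 | $\{1,2,3\}$ | $(1,3,0)$ | $(-9,-17,10)$ |
| 2 | $\{2,3\}$ | $(0,1,1)$ | $(0,-8,7)$ |
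| 3 | $\{3\}$ | $(0,0,5/3)$ | $(0,0,3)$ |

The output has value $59/2$, while $\psi(1,0,3)=29$. So (1) cannot be justified by optimality of $\mu^{(k+1)}$ among the positive measures on the enlarged support.

*Least squares*

Let $\psi(\mu)=\frac12\|y-f_\mu\|^2$, where $f_\mu=\int f_\theta\,\mathrm d\mu(\theta)$ and the $f_\theta$ form a bounded subset of a Hilbert space. Then A1 and A2 are immediate, and

$$\psi\big((1-\epsilon)\mu+\epsilon\delta_\theta\big)-\psi(\mu)=\epsilon[D_{\delta_\theta-\mu}(\psi)](\mu)+\tfrac12\epsilon^2\|f_\theta-f_\mu\|^2 .$$

On the set where $\psi(\mu)<\psi(\mu^{(0)})$, the last norm is bounded by some $R>0$. Hence A3 holds with $\bar\epsilon=\min(1,c/R^2)$.

The dependence on $c$ cannot be dropped in general. Let $\Theta=\{\theta\}$ and $\psi(t\delta_\theta)=\frac12(t-2)^2$. For $t>2$, the derivative at $t\delta_\theta$ towards $\delta_\theta$ is negative. Yet the change in $\psi$ over a step of fixed size $\epsilon$ tends to $\epsilon^2/2>0$ as $t\downarrow2$. This is why we use the weaker form of A3.

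*The minimum norm point problem*

Let $\Theta\subset\mathbb R^d$ be a finite set of points of norm at most $Q$. Put $\psi(\mu)=\|\int\theta\,\mathrm d\mu(\theta)\|^2$ if $\mu(\Theta)=1$, and $\psi(\mu)=\infty$ otherwise. The reduction loop is then the inner loop of Wolfe (1976).

Suppose that an iteration of Wolfe's algorithm starts at the point $x$ and inserts $q$, where $\Delta=\|x\|^2-\langle x,q\rangle>0$. For $\epsilon=\Delta/(4Q^2)\in(0,\frac12]$ we have

$$\|(1-\epsilon)x+\epsilon q\|^2\le\|x\|^2-2\epsilon\Delta+4\epsilon^2Q^2=\|x\|^2-\frac{\Delta^2}{4Q^2}.$$

By lemma 1, every iteration therefore lowers the squared norm by at least $\Delta^2/(4Q^2)$. Chakrabarty *et al.* (2014, section 3.1) obtain $\Delta^2/(8Q^2)$ for iterations with at most one deletion step, and leave the progress of the other iterations open.

## 4. Discussion

The proof separates two matters. Convexity alone shows that the reduction loop is at least as good as a vertex direction step. Assumptions A1 to A3 and the selection rule (3) serve only to show that such a step makes enough progress. That the new point survives the loop is known in related settings; see Chakrabarty *et al.* (2014, lemma 4) and, for the first pass, Groeneboom *et al.* (2008, lemma 2). The ingredient that appears to be new is the invariant convex set, which treats all iterations alike.

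## Appendix

*Proof of lemma 1*

Let $S_0=\operatorname{supp}(\mu)\cup\{\theta\}$, and define

$$L=\{\sigma\in\mathcal M(S_0):\psi(\sigma)\le\psi(\nu)\},\qquad K=\{r\sigma+s\delta_\theta:\sigma\in L,\ r>0,\ s\in\mathbb R\}.$$

The set $L$ is convex, hence so is $K$, and $K$ contains both $L$ and $\mu=(\nu-b\delta_\theta)/a$. No element of $L$ vanishes at $\theta$, because $\mu$ is optimal on its own support and $\psi(\nu)<\psi(\mu)$. Since $L$ is convex and contains $\nu$, all its elements have positive mass at $\theta$.

We show by induction that $\theta\in S$ and $\bar\mu\in K$ at each visit to (a). This holds at the start. Whenever it holds, some $\sigma=(\bar\mu-s\delta_\theta)/r\in L$ lies in $\mathcal M(S)$, so the minimizer $\tilde\mu$ belongs to $L$. If the loop continues, the new $\bar\mu$ lies between two points of $K$, and thus in $K$. It also has positive mass at $\theta$: the first move has positive length, since $\tilde\mu$ is positive at $\theta$ and $\mu$ is positive on the rest of $S_0$, and in later moves both endpoints are positive at $\theta$. So $\theta$ is not deleted, which completes the induction.

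In particular, the last $\tilde\mu$, which is $\mu'$, belongs to $L$. $\square$

*Proof of theorem 1*

Write $d_k(v)=[D_v(\psi)](\mu^{(k)})$. Since $d_k(\delta_{\theta_k})<0$, lemma 1 with $a=1$ and small $b$ shows that $\psi(\mu^{(k)})$ is strictly decreasing.

By (2) and A2, $d_k(\pm\delta_\theta)=0$ for $\theta\in\operatorname{supp}(\mu^{(k)})$. The directional derivative of a convex function is sublinear, so adding a multiple of such a $\delta_\theta$ to $v$ leaves $d_k(v)$ unchanged. Hence

$$d_k(v-\mu^{(k)})=d_k(v)\quad\text{for all }v\in\mathcal M. \tag{4}$$

By convexity, (4) and A1,

$$\psi(\hat\mu)-\psi(\mu^{(k)})\ge d_k(\hat\mu-\mu^{(k)})=\int d_k(\delta_\theta)\,\mathrm d\hat\mu(\theta). \tag{5}$$

If the algorithm stops at $\mu^{(k)}$, the integral is non-negative and $\mu^{(k)}$ is a minimizer.

Otherwise, fix $c>0$ and put $\epsilon=\bar\epsilon/2$, with $\bar\epsilon$ as in A3. Whenever $k\ge1$ and $d_k(\delta_{\theta_k})\le-c$, we get from (4), A3 and lemma 1 that

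$$\psi(\mu^{(k+1)})\le\psi\big((1-\epsilon)\mu^{(k)}+\epsilon\delta_{\theta_k}\big)\le\psi(\mu^{(k)})-\tfrac12\epsilon c .$$

This can happen only finitely often, as $\psi(\mu^{(k)})\ge\psi(\hat\mu)$. For all large $k$, (3) therefore gives $d_k(\delta_\theta)\ge-2c$ for every $\theta$, and (5) yields

$$0\le\psi(\mu^{(k)})-\psi(\hat\mu)\le2c\,\hat\mu(\Theta).$$

Since $c>0$ was arbitrary, the theorem follows. $\square$
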